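\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}

\title{A Short Proof of the Compositional Bounds on $g$-Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $g$-leakage of a system measures how much its outputs help an attacker
whose goals are described by a gain function. Kawamoto, Chatzikokolakis and
Palamidessi proved that the leakage of a parallel composition differs from the
sum of the leakages of its components by at most an explicit constant, which
does not depend on the channels. Their theorem assumes that the prior is jointly
supported, and that the joint gain vanishes exactly when some component gain
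does. We prove it in a few lines, with the same hypotheses and constant, for any
finite number of components. The difference in question is the logarithm of a
quotient of two values of one function, and that function is confined to a fixed
interval. We also prove their bound for a shared input directly, and show that
the constant for distinct inputs is attained in both directions.
\end{abstract}

\maketitle

\section{Introduction}

A system that handles secrets usually reveals something about them through its
behavior. Quantitative information flow models the system as a channel and asks
how much is revealed. Min-entropy leakage~\cite{Smi09} answers this for an
attacker who must guess the whole secret at once, and $g$-leakage~\cite{ACPS12}
for an attacker who is rewarded according to a gain function.

When a system consists of components running in parallel, its channel matrix
grows exponentially with their number. One would therefore like to estimate its
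leakage from theirs. The main theorem of Kawamoto, Chatzikokolakis and
Palamidessi~\cite[Theorem~3.9]{KCP17} does so even for correlated secrets. If
the prior $\pi$ has the same support as the product of its marginals, and the
gain $g$ has the same zeros as the product of the gains $g_1,g_2$, then
\[
\bigl| I_g(\pi,C_1\times C_2)-I_{g_1}(\pi_1,C_1)-I_{g_2}(\pi_2,C_2) \bigr|
\le \log\frac{M}{m}.
\]
Here $m$ and $M$ are the extreme values of $\pi_1g_1\,\pi_2g_2/(\pi g)$ on the
support of $\pi g$. The original proof rests on four estimates: a lower and an
upper bound on the prior entropy, and a lower and an upper bound on the
posterior entropy. Each has its own chain of inequalities, in which sums are
restricted to a support that depends on the guess and are then extended again.

In this paper we replace the four estimates by one. Instead of comparing the
system with its components, we compare two attackers who observe the \emph{same}
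channel: the real one, and one whose prior and gain are products. The ratio of
their expected gains lies in $[m,M]$ for every channel, composed or not, simply
because sums and maxima preserve inequalities. The theorem follows by evaluating
this ratio at the given system and at the channel that reveals nothing. No sum
is ever restricted, the prior needs no estimate of its own, and both
inequalities come from one identity. The proof uses no earlier result, and it
treats $n$ components without induction.

We proceed as follows. Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:main} proves the bounds for distinct inputs and for a shared
input. Section~\ref{sec:tight} shows that the bounds for distinct inputs are
attained. Section~\ref{sec:related} describes earlier work and the origin of the
ingredients, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

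This section sets out the notions that we need, following~\cite{KCP17}. All sets
are finite and non-empty, logarithms are to base $2$, and the index $i$ ranges
over $\{1,\dots,n\}$.

\subsection{Channels}

A \emph{channel} $(\X,\Y,C)$ is given by a non-negative matrix $C$ whose rows
sum to $1$. The entry $C[x,y]$ is the probability of observing $y\in\Y$ when the
secret is $x\in\X$. A \emph{prior} is a probability distribution on $\X$. The
\emph{null channel} $N$ on $\X$ has a single output, so its matrix is a column
of ones.

\subsection{Composition of Channels}

\begin{defi}[Parallel compositions]
Write $y=(y_1,\dots,y_n)$. The composition of channels $(\X_i,\Y_i,C_i)$
\emph{with distinct inputs} is defined by
\[
(C_1\times\dots\times C_n)[(x_1,\dots,x_n),y]=\prod_i C_i[x_i,y_i].
\]
The composition of channels $(\X,\Y_i,C_i)$ \emph{with shared input} is defined
by
\[
(C_1\parallel\dots\parallel C_n)[x,y]=\prod_i C_i[x,y_i].
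\]
\end{defi}

\subsection{Leakage Measures}

A \emph{gain function} is a map $g\colon\W\times\X\to[0,1]$, where $\W$ is the
set of guesses available to the attacker.

\begin{defi}[$g$-vulnerability, $g$-leakage~\cite{ACPS12}]
The \emph{prior} and \emph{posterior $g$-vulnerabilities} are
\[
V_g(\pi)=\max_w\sum_x\pi[x]g(w,x),\qquad
V_g(\pi,C)=\sum_y\max_w\sum_x\pi[x]g(w,x)C[x,y].
\]
The corresponding \emph{$g$-entropies} are $H_g(\pi)=-\log V_g(\pi)$ and
$H_g(\pi,C)=-\log V_g(\pi,C)$. The \emph{$g$-leakage} is
\[
I_g(\pi,C)=\log\frac{V_g(\pi,C)}{V_g(\pi)}.
\]
\end{defi}

Throughout we assume $V_g(\pi)>0$, since leakage is otherwise undefined. Observe
that $V_g(\pi)=V_g(\pi,N)$. The \emph{identity gain function} has $\W=\X$ and
equals $1$ if $w=x$ and $0$ otherwise. Its leakage is the \emph{min-entropy
leakage} $I_\infty$.

\section{Compositional Bounds on $g$-Leakage}\label{sec:main}

In this section we state the hypotheses (Section~\ref{sub:hyp}), prove the main
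theorem (Section~\ref{sub:distinct}), and then treat a shared input
(Section~\ref{sub:shared}). Table~\ref{tab:summary} matches our statements with
those of~\cite{KCP17}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Inputs & Measure & In \cite{KCP17} & Here\\ \hline
distinct & $g$-leakage & Thm.~3.9, Prop.~3.17 & Theorem~\ref{thm:main}\\
distinct & $g$-entropies & Props.~3.5, 3.6, Lemma~3.7 & Corollary~\ref{cor:ent}\\
shared & posterior $g$-entropy & Thm.~3.12 & Inequality~\eqref{eq:shared}\\
shared & $g$-leakage & Thm.~3.13, Prop.~3.18 & Theorem~\ref{thm:shared}\\ \hline
\end{tabular}
\medskip
\caption{The bounds proved in this section.}\label{tab:summary}
\end{table}

\subsection{Joint Gain Functions and Jointly Supported Priors}\label{sub:hyp}

Let $\X=\prod_i\X_i$ and $\W=\prod_i\W_i$. Let $\pi$ be a prior on $\X$ with
marginals $\pi_i$, and let $g_i$ be a gain function on $\W_i\times\X_i$.

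\begin{defi}
A gain function $g$ on $\W\times\X$ is a \emph{joint gain function} for
$g_1,\dots,g_n$ if $g(w,x)=0$ exactly when $\prod_i g_i(w_i,x_i)=0$. The prior
$\pi$ is \emph{jointly supported} if $\pi[x]>0$ whenever $\prod_i\pi_i[x_i]>0$.
\end{defi}

\begin{defi}\label{def:mM}
For a joint gain function $g$, put
\[
a(w,x)=\pi[x]\,g(w,x),\qquad b(w,x)=\prod_i\pi_i[x_i]\,g_i(w_i,x_i).
\]
Let $m$ and $M$ be the minimum and the maximum of $b/a$ over the pairs $(w,x)$
with $a(w,x)>0$.
\end{defi}

These are the constants $M^{\min}_{g,\pi}$ and $M^{\max}_{g,\pi}$
of~\cite[Definitions~3.3 and~3.16]{KCP17}. Since $\pi_i[x_i]\ge\pi[x]$ and $g$
is a joint gain function, $b$ is positive wherever $a$ is. Hence $m>0$. If $\pi$
is jointly supported the converse holds too, so $a$ and $b$ have the same zeros.

\subsection{Parallel Composition with Distinct Inputs}\label{sub:distinct}

\begin{thm}[\cite{KCP17}]\label{thm:main}
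Let $\pi$ be a jointly supported prior and $g$ a joint gain function for
$g_1,\dots,g_n$. For any channels $(\X_i,\Y_i,C_i)$,
\[
\Bigl| I_g(\pi,C_1\times\dots\times C_n)-\sum_i I_{g_i}(\pi_i,C_i) \Bigr|
\le \log\frac{M}{m}.
\]
\end{thm}

\begin{proof}
For any channel $D$ with input set $\X$, put
\[
\rho(D)=\frac{\sum_y\max_w\sum_x b(w,x)\,D[x,y]}
             {\sum_y\max_w\sum_x a(w,x)\,D[x,y]}.
\]
The denominator is $V_g(\pi,D)$, which is positive because $a\ne0$ and no row of
$D$ is zero. As $a$ and $b$ have the same zeros, $ma\le b\le Ma$ everywhere.
Non-negative weights, sums and maxima preserve these inequalities, so
\begin{equation}\label{eq:range}
m\le\rho(D)\le M\qquad\text{for every } D.
\end{equation}

For $C=C_1\times\dots\times C_n$, distributivity turns the numerator into
\begin{equation}\label{eq:product}
\sum_y\max_w\prod_i\Bigl(\sum_{x_i}\pi_i[x_i]\,g_i(w_i,x_i)\,C_i[x_i,y_i]\Bigr)
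=\prod_i V_{g_i}(\pi_i,C_i).
\end{equation}
Indeed, the $i$-th factor is non-negative and depends only on $(w_i,y_i)$, so
the factors can be maximized, and then summed, separately. The null channel $N$
is itself a composition of null channels, so by~\eqref{eq:product} also
$\rho(N)=\prod_iV_{g_i}(\pi_i)/V_g(\pi)$. Therefore
\begin{equation}\label{eq:identity}
I_g(\pi,C)-\sum_i I_{g_i}(\pi_i,C_i)=\log\rho(N)-\log\rho(C).
\end{equation}
By~\eqref{eq:range}, both logarithms lie in $[\log m,\log M]$.
\end{proof}

If $\pi$ and $g$ are products, then $a=b$ and $m=M=1$, so leakage is additive.
The four estimates from which the original proof starts can now be read off as
well.

\begin{cor}\label{cor:ent}
Let $g$ be a joint gain function and $C=C_1\times\dots\times C_n$. For any prior
$\pi$, both
\[
H_g(\pi)-\sum_iH_{g_i}(\pi_i)\qquad\text{and}\qquad
H_g(\pi,C)-\sum_iH_{g_i}(\pi_i,C_i)
\]
are at least $\log m$. If $\pi$ is jointly supported, both are at most $\log M$.
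\end{cor}

\begin{proof}
The two quantities are $\log\rho(N)$ and $\log\rho(C)$. In the proof
of~\eqref{eq:range}, joint support is needed only for $b\le Ma$, because
$ma\le b$ is trivial where $a=0$.
\end{proof}

\subsection{Parallel Composition with Shared Input}\label{sub:shared}

Now let all components receive one secret $x\in\X$. Take any prior $\pi$ and any
gain function $g$, write again $a(w,x)=\pi[x]g(w,x)$, and let $\mu$ be the least
positive value of $a$. In the notation of~\cite{KCP17},
$H^{\min}_g(\pi)=-\log\mu$. There the next bound is reduced to the case of
distinct inputs, by constructing a prior and a gain function on pairs. It can
also be verified directly.

\begin{thm}[\cite{KCP17}]\label{thm:shared}
For any channels $(\X,\Y_i,C_i)$,
\[
I_g(\pi,C_1\parallel\dots\parallel C_n)\le
\sum_iI_g(\pi,C_i)+(n-1)\bigl(H^{\min}_g(\pi)-H_g(\pi)\bigr).
\]
\end{thm}

\begin{proof}
Put $v_i(y_i)=\max_w\sum_x a(w,x)C_i[x,y_i]$. Since $\mu^{n-1}a\le a^n$, for all
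$w$ and $y$ we have
\[
\mu^{n-1}\sum_x a(w,x)\prod_iC_i[x,y_i]
\le\sum_x\prod_i\bigl(a(w,x)C_i[x,y_i]\bigr)
\le\prod_i v_i(y_i).
\]
The last step holds because the middle sum consists of the diagonal terms in the
expansion of $\prod_i\sum_x a(w,x)C_i[x,y_i]$. Maximizing over $w$ and summing
over $y$ gives
\begin{equation}\label{eq:shared}
\mu^{n-1}\,V_g(\pi,C_1\parallel\dots\parallel C_n)\le\prod_iV_g(\pi,C_i).
\end{equation}
Divide by $V_g(\pi)^n$ and take logarithms.
\end{proof}

\begin{rem}
For infinite sets of guesses, replace maxima and minima by suprema and infima.
The proof of Theorem~\ref{thm:main} is unchanged if $m>0$ and $M<\infty$, and
that of Theorem~\ref{thm:shared} if $\mu>0$. Otherwise the bounds are trivial.
\end{rem}

\section{Tightness of the Bounds for Distinct Inputs}\label{sec:tight}

This section is not needed for the proofs above. It shows that, for $n=2$ and
any prescribed value $K\ge1$ of $M/m$, each of the two inequalities in
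Theorem~\ref{thm:main} can be an equality.

Fix an integer $k\ge K$ and disjoint sets $A$ and $B$ of size $k$. Let
$\X_1=\X_2=A\cup B$. Let $C$ be the channel that outputs $x$ itself if $x\in A$,
and a uniformly random element of $A$ if $x\in B$. It has $k$ columns, each with
maximum $1$. For the uniform prior $u$ we thus have $I_\infty(u,C)=\log k$.

\begin{exa}[Lower bound]
Let $g,g_1,g_2$ be identity gain functions, and put $c=1/(2k^2(1+K))$. Let $\pi$
equal $c$ on $(A\times A)\cup(B\times B)$ and $Kc$ elsewhere. Both marginals are
uniform, so $M/m=K$. Moreover $V_g(\pi)=Kc$.

For each of the $k^2$ outputs $y$, the non-zero values of
$\pi[x]\,(C\times C)[x,y]$ are $c$, $Kc/k$ and $c/k^2$, the largest being $c$.
Hence $V_g(\pi,C\times C)=k^2c$, and
\[
I_\infty(\pi,C\times C)=2I_\infty(u,C)-\log K.
\]
\end{exa}

\begin{exa}[Upper bound]
Let $\pi$ be uniform, and let $g$ and $g_2$ be identity gain functions. Let
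$g_1$ pay $1/K$ for a correct guess in $A$, pay $1$ for a correct guess in $B$,
and pay nothing for a wrong guess. Then $g$ is a joint gain function and
$M/m=K$. We have
\[
V_{g_1}(u)=\frac1{2k},\qquad
V_{g_1}(u,C)=k\cdot\frac1{2k}\max\Bigl(\frac1K,\frac1k\Bigr)=\frac1{2K},
\]
so $I_{g_1}(u,C)=\log k-\log K$. The matrix $C\times C$ has $k^2$ columns, each
with maximum $1$. Hence
\[
I_g(\pi,C\times C)=2\log k=I_{g_1}(u,C)+I_{g_2}(u,C)+\log K.
\]
\end{exa}

\section{Related Work}\label{sec:related}

The bounds of Section~\ref{sec:main}, with their hypotheses and constants, are
due to Kawamoto, Chatzikokolakis and Palamidessi~\cite{KCP17}, who improved
there on their conference paper~\cite{KCP14}. Theirs is the only earlier proof
of Theorem~\ref{thm:main} known to us. The termwise comparison of $a$ with $b$
and the factorization~\eqref{eq:product} both occur inside their calculations.
Our contribution is to separate the two. The comparison is made once, for an
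arbitrary channel, after which identity~\eqref{eq:identity} gives the whole
theorem. Our proof of Theorem~\ref{thm:shared} is their diagonal argument with
the auxiliary prior and gain function removed.

The devices that allow this separation are standard. Null channels are part of
the channel algebra of Am\'erico, Alvim and McIver~\cite{AAM18}. The prior and
the gain are combined into one object in the reductions of $g$-leakage to
min-entropy leakage by Bordenabe and Smith~\cite{BS16} and by Romanelli et
al.~\cite{RCPP20}. The number $\log(M/m)$ is the distance between $a$ and $b$ in
Birkhoff's version of Hilbert's projective metric~\cite{Bir57}.
Inequality~\eqref{eq:range} is an instance of an elementary property of
order-preserving homogeneous maps from that theory; see Lemmens and
Nussbaum~\cite[Proposition~2.6]{LN13}.

For min-capacity, additivity under distinct inputs goes back to Barthe and
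K\"opf~\cite{BK11}, and subadditivity under a shared input to Espinoza and
Smith~\cite{ES13}. For a shared input, \cite[Theorem~1]{AAM18} shows that
\[
V_g(\pi,C_1\parallel C_2)\le V_g(\pi,C_1)\sum_{y_2}\max_x C_2[x,y_2],
\]
where $x$ ranges over the secrets with $a(w,x)>0$ for some $w$. Such secrets
satisfy $\mu\,C_2[x,y_2]\le v_2(y_2)$, so this offers another route
to~\eqref{eq:shared} for $n=2$.

\section{Conclusion and Future Work}\label{sec:concl}

We have derived the compositional bounds on $g$-leakage for distinct inputs, a
jointly supported prior and a joint gain function, from two values of a single
ratio. The examples show that no smaller function of $M/m$ can serve as the
error term. Identity~\eqref{eq:identity} is exact, however, and $\rho(N)$ can be
computed without the channels. Any better estimate of $\rho(C)$ for a particular
class of channels would therefore give better leakage bounds for that class.

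\end{document}
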